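# Normalized SGD at Every Batch Size: Two Accelerations, a Stability Ceiling & a Tight Scaling Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimizer that fixes the length of its updates lets the gradient norm set its learning rate. For normalized SGD in the power-law random-feature model, Lavie, Lauditi and Pehlevan predicted that this feedback turns the SGD exponent $r$ into $2r/(1-r)$ until stability intervenes. Their arguments use an infinite-batch flow and a mean-field stationary state. We analyze the discrete algorithm itself. For every summable power-law spectrum and every source exponent, we prove matching upper and lower bounds on the number of steps needed to reach a target loss, jointly in step size, batch size and width. The predicted acceleration ends, at the latest, when the loss reaches order $B^{-r}$, where $B$ is the batch size. Below that loss, a second, noise-driven acceleration with exponent $2r/(2-r)$ can take over. Both are capped by a stability ceiling, which we derive without assuming stationarity. The law also determines a critical batch size and shows that, for $r<1$, tuning gives no better exponent than plain SGD.

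## 1 Introduction

Scaling laws depend on the optimizer as well as on the data. Normalized SGD is a simple test of this dependence: it keeps the direction of the minibatch gradient and fixes the step length at $\eta$. Its effective learning rate therefore rises as training proceeds.

Lavie, Lauditi and Pehlevan [1] describe two ends of this process. At early times, with infinite batch and width and vanishing step, the loss decays as $t^{-2r/(1-r)}$ for $r<1$, decays exponentially for $r=1$, and vanishes in finite time for $r>1$. At late times, dynamical mean-field theory (DMFT) and a stationarity ansatz give a limiting effective learning rate. These derivations are heuristic, and they give no explicit law connecting the two ends at finite batch size. This leaves the following question.

> *How many steps does normalized SGD need to reach a given loss, at a given step size, batch size and width?*

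Our contributions are:

- **A two-sided law.** We determine the number of steps up to constants for the discrete stochastic algorithm (Theorem 1). The result covers batch size one, and it covers all ratios of width to dimension.
- **A second acceleration.** Minibatch noise replaces the exponent $2r/(1-r)$ by $2r/(2-r)$. At fixed batch size, it moves the threshold for exponential convergence from $r=1$ to $r=2$.
- **A proof of breakdown.** Single effective steps can be very large, but we show that their average over the relevant time windows is bounded.
- **Resource trade-offs.** We obtain a critical batch size and the compute-optimal exponent from hitting times of the loss, rather than from a stationary proxy.

### 1.1 Related Work

**Scaling laws for SGD.** The random-feature model was analyzed for SGD in [2–4]. The finite-width term in our function $\varphi$ below appears in [3], and Wen et al. [5] prove sharp asymptotics for it under gradient descent. We claim no novelty for these exponents. Appendix A proves the form of them that we need.

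**Normalized and sign-based updates.** The closest work is [1]. Its DMFT includes minibatch noise in the gradient norm, but it does not extract the resulting transient exponent. Kim, Song and Yun [6] found the map $r\mapsto2r/(2-r)$, and the threshold $r=2$, for a different algorithm, single-sample signSGD. They used an ODE and a deterministic approximation. Wang et al. [7] obtain a $\sqrt B$ speedup for an SDE model of signSGD with label noise. Collins-Woodfin et al. [8] derive high-dimensional limits for adaptive scalar learning rates.

**Stability at large steps.** The edge of stability was documented in [9]. Arora, Li and Panigrahi [10] proved that full-batch normalized gradient descent on a quadratic generically approaches a two-cycle along the top eigenvector. Appendix D adapts their invariant sets, and their monotonicity of the top coordinate, to noisy dynamics with constants free of the dimension. Our energy function is in the spirit of the two-step energies of threshold networks [11]. Lemma C.1 uses exponential drift bounds in the manner of Hajek [12].

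## 2 Model

We use the model of [1] with Gaussian inputs. Let $\psi\sim\mathcal N(0,\Lambda)$ in $\mathbb R^d$, with $\Lambda=\operatorname{diag}(\lambda_k)$ and $\lambda_k=k^{-b}$. The label is $\beta^\top\psi$, with $\beta_k^2=k^{-2a}$. We assume
$$b>1,\qquad r:=\frac{2a+b-1}{b}>0 .$$
Thus $r<1$ exactly when $a<1/2$. The features are $\mathbf x=A\psi/\sqrt N$, where $A\in\mathbb R^{N\times d}$ has independent standard Gaussian entries. Starting from $w_0=0$, each step computes the square-loss gradient $g_t$ on $B$ fresh samples and sets
$$w_{t+1}=w_t-\eta\,\hat g_t,\qquad \hat g_t=g_t/|g_t| .$$
This is the dimension-free convention of [1]. Their proportional convention differs by a factor $\sqrt d$ in $\eta$.

Let $H=A\Lambda A^\top/N$, let $w^*$ be the minimum-norm minimizer of the population loss, and put $e_t=w_t-w^*$. The population loss is
$$L_t=\mathbb E_\psi(\beta^\top\psi-w_t^\top\mathbf x)^2=\sigma^2+e_t^\top He_t ,$$
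where $\sigma^2$ is the approximation error. We study the hitting time
$$T_\varepsilon=\min\{t:L_t\le\varepsilon\}.$$

Put $D=\min(N,d)$ and
$$\varphi(\tau)=\tau^{-r}+\frac{\ell_N}{N}\,\tau^{-(b-1)/b},\qquad 
\ell_N=\begin{cases}0,&a<1/2,\\ \log N,&a=1/2,\\ 1,&a>1/2.\end{cases}$$
Up to constants, $\varphi(\tau)$ is the loss in the modes that gradient flow has not learned by time $\tau$. Write $\tau_\varepsilon=\varphi^{-1}(\varepsilon)$.

## 3 Discrete-Time Dynamics: The Joint Scaling Law

Define
$$\mathcal T(\varepsilon)=\int_1^{\tau_\varepsilon}\left[\,1+\frac1\eta\sqrt{\frac{\varphi(\tau)}{\tau}}+\frac1\eta\sqrt{\frac{\varphi(\tau)}{B}}\,\right]d\tau. \tag{1}$$
The integrand plays the role of an inverse effective learning rate. Its three terms come from stability, the population gradient, and minibatch noise.

**Theorem 1.** *Fix $a,b$ and $p\in(0,1)$. There are $c,C>0$, depending only on $a,b,p$, with the following property. If $D\ge C$, then with probability at least $1-p$ over $A$, the statements below hold for all $\eta\in(0,1]$ and $B\ge1$. Probabilities and expectations in them are over the batches.*

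1. ***Steps to target.** Let $C(\eta^2+\varphi(D^b))\le\varepsilon\le c$. Then*
$$\mathbb P\big(T_\varepsilon\le C\,\mathcal T(\varepsilon)\big)\ge1-p.$$
*If also $\log B\le\eta^{-1/2}$, then*
$$\mathbb P\big(T_\varepsilon\ge c\,\mathcal T(\varepsilon)\big)\ge1-p.$$
2. ***No rebound.** For all $\varepsilon\ge\eta^2$ and all $t$, we have $\mathbb E[L_t\mathbf 1\{T_\varepsilon\le t\}]\le C\varepsilon$.*
3. ***Floor.** We have $\limsup_t\mathbb EL_t\le C(\sigma^2+\eta^2)$. The average of $\mathbb EL_t$ over any $n\ge CB$ consecutive steps is at least $c(\sigma^2+\eta^2)$. Moreover, $\sigma^2=0$ if $N\ge d$, and $c\,\varphi(N^b)\le\sigma^2\le C\varphi(N^b)$ if $d\ge2N$.*

The condition $\log B\le\eta^{-1/2}$ is used only for the first term of (1). Without it, the lower bound holds with that term removed.

The first term is also the hardest to prove. The effective step $\eta/|g_t|$ is unbounded, and suitably arranged long steps do accelerate gradient descent on quadratics [13]. We must therefore show that normalization does not find such an arrangement by itself. Appendix D does this with two potentials. One pays for long steps taken while the top mode is excited, and the other pays for those taken while it is quiet.

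From now on, $\lesssim$ and $\asymp$ hide constants depending only on $a,b,p$.

## 4 Acceleration and Its Breakdown

Integrating the larger term of $\varphi$ on each side of the point where its two terms cross gives
$$\mathcal T(\varepsilon)\asymp\varepsilon^{-1/r}+\frac{I_1}{\eta}+\frac{I_2}{\eta\sqrt B}+\left[\tau_N+\frac{\sqrt{\varepsilon\tau_N}}{\eta}+\frac{\tau_N\sqrt\varepsilon}{\eta\sqrt B}\right], \tag{2}$$
where $\tau_N=(\ell_N/(N\varepsilon))^{b/(b-1)}$ and $I_1,I_2$ are as follows.

| | $r<1$ | $r=1$ | $1<r<2$ | $r=2$ | $r>2$ |
|---|---|---|---|---|---|
| $I_1$ | $\varepsilon^{-\frac{1-r}{2r}}$ | $\log\frac1\varepsilon$ | $1$ | $1$ | $1$ |
| $I_2$ | $\varepsilon^{-\frac{2-r}{2r}}$ | $\varepsilon^{-1/2}$ | $\varepsilon^{-\frac{2-r}{2r}}$ | $\log\frac1\varepsilon$ | $1$ |

The row $I_1$ is the trichotomy predicted in [1]. The row $I_2$ shows that, at fixed $B$, exponential and finite-time convergence become power laws for $1\le r<2$. The bracket in (2) shows that finite width adds a power law whenever $a\ge1/2$.

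For $a<1/2$ the bracket vanishes, and the law can be inverted.

**Corollary 2.** *Let $a<1/2$, $d\ge2N\ge C$, $\log B\le\eta^{-1/2}$ and $t\ge1/\eta$. Put*
$$F(t)=N^{-br}+t^{-r}+(\eta t)^{-\frac{2r}{1-r}}+(\eta\sqrt B\,t)^{-\frac{2r}{2-r}} .$$
*With probability at least $1-p$, we have $L_t\lesssim F(t)+\eta^2$, and also $L_t\gtrsim F(t)$ provided $F(t)\ge C\eta^2$.*

*Proof.* Apply Theorem 1 with a smaller $p$.

For the upper bound, take $\varepsilon$ to be a large multiple of $F(t)+\eta^2$. If $\varepsilon\le c$, then $C\mathcal T(\varepsilon)\le t$, and parts 1 and 2 with Markov's inequality give the claim. If $\varepsilon>c$, apply part 2 from time zero.

For the lower bound, if $F(t)\lesssim N^{-br}$, use $L_t\ge\sigma^2$. Otherwise take $\varepsilon$ to be a small multiple of $F(t)$. Then $c\mathcal T(\varepsilon)>t$, so $L_t>\varepsilon$ with the required probability. ∎

At large width, this gives two scenarios.

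- If $B\gg\eta^{-2/(1+r)}$, the exponent passes directly from $2r/(1-r)$ to $r$, at loss $\eta^{2r/(1+r)}$. This is the picture in [1].
- If $B\ll\eta^{-2/(1+r)}$, the first acceleration ends at loss $B^{-r}$. The exponent is $2r/(2-r)$ from there down to loss $\eta^2B$, and then $r$ until the floor.

Every fixed batch size falls in the second scenario as $\eta\to0$.

## 5 Batch Size and Width Speedups

Throughout this section, $a<1/2$ and the parameters lie in the two-sided range of Theorem 1.

**Batch size.** Equation (2) can be rewritten as
$$\mathcal T\asymp\Big(\varepsilon^{-1/r}+\eta^{-1}\varepsilon^{-\frac{1-r}{2r}}\Big)\Big(1+\sqrt{B_*/B}\Big),\qquad B_*=\min\{\varepsilon^{-1/r},\ \varepsilon/\eta^2\}.$$
The number of steps falls as $B^{-1/2}$ up to $B_*$ and then saturates. At fixed $\eta$, the number of samples used therefore grows at least as $\sqrt B$.

**Tuning.** Every admissible pair $(\eta,B)$ needs order $\varepsilon^{-1/r}$ steps or more. The choice $B=1$, $\eta\asymp\sqrt\varepsilon$ attains this order. So the accelerated phases recover the time lost to a small step, but they do not overtake the SGD rate $t^{-r}$.

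**Width.** For $d\ge2N$, the floor requires $N\gtrsim\varepsilon^{-1/(br)}$, and a width of this order suffices. The optimal compute $NBT_\varepsilon$ is therefore of order $\varepsilon^{-(b+1)/(br)}$.

## 6 Outlook

For summable spectra, the single integral (1) accounts for acceleration, noise, finite width and stability. Our bounds hold up to constants, so they do not establish the exact stationary learning rates of [1], nor the boundary between its stochastic and deterministic stability phases. We do not treat $b\le1$. The $\eta^2$ floor is bounded below on average over a window, not at each step. We also leave open whether the condition $\log B\le\eta^{-1/2}$ can be removed.

## References

1. I. Lavie, C. Lauditi, C. Pehlevan. A solvable model of adaptive learning rate rescaling: acceleration, stability & scaling. arXiv:2610.06701.
2. B. Bordelon, A. Atanasov, C. Pehlevan. A dynamical model of neural scaling laws. ICML 2024.
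3. E. Paquette, C. Paquette, L. Xiao, J. Pennington. 4+3 phases of compute-optimal neural scaling laws. NeurIPS 2024.
4. L. Lin, J. Wu, S. Kakade, P. Bartlett, J. Lee. Scaling laws in linear regression: compute, parameters, and data. NeurIPS 2024.
5. G. Wen, A. Bietti, N. Ghosh, T. Misiakiewicz, D. Wu. On fast hyperparameter transfer across width and training horizon. arXiv:2612.01449.
6. J. Kim, D. Song, C. Yun. Scaling laws of signSGD in linear regression: when does it outperform SGD? arXiv:2603.02069.
7. Z. Wang, B. Li, J.-N. Wang, L. Wang, J. Wang, L. Wu. When and how SignSGD outperforms SGD: a functional scaling law perspective. arXiv:2611.16560.
8. E. Collins-Woodfin et al. The high line: exact risk and learning rate curves of stochastic adaptive learning rate algorithms. arXiv:2405.19585.
9. J. Cohen et al. Gradient descent on neural networks typically occurs at the edge of stability. arXiv:2103.00065.
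10. S. Arora, Z. Li, A. Panigrahi. Understanding gradient descent on edge of stability in deep learning. arXiv:2205.09745.
11. E. Goles-Chacc, F. Fogelman-Soulié, D. Pellegrin. Decreasing energy functions as a tool for studying threshold networks. Discrete Appl. Math. 12, 1985.
12. B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. Adv. Appl. Probab. 14, 1982.
13. N. Agarwal, S. Goel, C. Zhang. Acceleration via fractal learning rate schedules. arXiv:2103.01338.
14. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix A. Random Matrix Estimates

The iterates stay in the range of $H$. We work in an eigenbasis of that range, with eigenvalues $\mu_1\ge\mu_2\ge\dots>0$. Define
$$M(\tau)=\sigma^2+\sum_{\mu_k\le1/\tau}\mu_ke_{0,k}^2 .$$
With $r_-=\min(r,1-1/b)$ and $r_+=\max(r,2)$, we have
$$\lambda^{-r_+}\le\varphi(\lambda\tau)/\varphi(\tau)\le\lambda^{-r_-}\qquad(\lambda\ge1). \tag{A.1}$$

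**Lemma A.** *If $D\ge C$, the following hold with probability at least $1-p$.*

- *(a) $\mu_k\lesssim k^{-b}$ for all $k$, $\mu_1\in[\frac12,2]$, $\mu_{10}\gtrsim1$, and $\mu_2/\mu_1\le\frac12-2\Delta$ for a constant $\Delta\in(0,\frac1{25}]$.*
- *(b) $M(\tau)\lesssim\varphi(\min(\tau,D^b))$ for $\tau\ge1$, and $M(\tau)\gtrsim\varphi(\tau)$ for $1\le\tau\le cD^b$.*
- *(c) If $d\ge2N$, then $\sigma^2\asymp\varphi(N^b)$.*

*Proof.* We use two standard consequences of Gaussian comparison and concentration [14]. Let $Z$ be an $n\times m$ standard Gaussian matrix, $\Sigma\succeq0$ and $u>0$. Each of the following fails with probability at most $2e^{-u^2/2}$:

- $\|Z\Sigma^{1/2}\|\le\sqrt{\operatorname{tr}\Sigma}+\|\Sigma\|^{1/2}(\sqrt n+u)$;
- if $n\ge m$, all singular values of $Z$ lie within $\sqrt m+u$ of $\sqrt n$.

Fix a small constant $\iota$.

**Eigenvalues.** Deleting the first $j$ columns of $A$ changes $H$ by a matrix of rank at most $j$. Hence, simultaneously for all $j<D$,
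$$\sqrt{\mu_{j+1}}\le\Big(N^{-1}\sum_{k>j}\lambda_k\Big)^{1/2}+(1+\iota)\sqrt{\lambda_{j+1}} .$$
Keeping only the first ten columns gives $\mu_j\ge(1-\iota)\lambda_j$ for $j\le10$. Since $2^{-b}<\frac12$, this proves (a).

**Setup for (b).** Let $X=A\Lambda^{1/2}/\sqrt N$ and $\theta=\Lambda^{1/2}\beta$. Then $M(\tau)=|P\theta|^2$, where $P$ is the spectral projection of $X^\top X$ onto $[0,1/\tau]$.

By monotonicity and (A.1), it suffices to prove $M(\tau)\asymp\varphi(\tau)$ at $\tau=8m^b$, for dyadic $m\in[m_0,c_0D]$. Here $m_0$ is a large constant and $c_0$ is a small one. Each exceptional event below has probability $O(1/m)$, so their union has probability $O(1/m_0)$.

The subscripts $\le$ and $>$ denote indices at most $m$ and above $m$. We may assume that $G=A_\le^\top A_\le/N$ satisfies $\|G-I\|\le\iota$. With $\varrho^2=m^{1-b}/N$, summing the power laws gives
$$\varphi(\tau)\asymp m^{-br}+\varrho^2|\beta_\le|^2 .$$

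**Upper bound.** For $\alpha\in\mathbb R^m$, set
$$q=A_\le G^{-1}\alpha/\sqrt N,\qquad \xi(\alpha)=\Lambda_>^{1/2}A_>^\top q/\sqrt N,\qquad \alpha^+=\tau^{-1}\Lambda_\le^{-1}G^{-1}\alpha .$$
Then $|q|\asymp|\alpha|$ and $|\alpha^+|\le|\alpha|/4$. Padding vectors with zeros, we have
$$\Lambda^{1/2}\alpha+\xi(\alpha)=X^\top q=\tau X^\top X\Lambda^{1/2}\alpha^+ .$$
Since $\|\tau X^\top XP\|\le1$,
$$\big|\,|P\Lambda^{1/2}\alpha|-|P\xi(\alpha)|\,\big|\le|P\Lambda^{1/2}\alpha^+|. \tag{A.2}$$

Let $\alpha_0=\beta_\le$ and $\alpha_{i+1}=\alpha_i^+$. Given $A_\le$, the vector $\xi(\alpha_i)$ is centered Gaussian with covariance $|q|^2\Lambda_>/N$. Its squared norm has mean $\asymp\varrho^2|\alpha_i|^2$ and relative variance $O(1/m)$. By Chebyshev's inequality, $|\xi(\alpha_i)|\lesssim2^{i/2}\varrho|\alpha_i|$ for all $i$ simultaneously. Iterating (A.2) gives
$$|P\Lambda^{1/2}\alpha_i|\lesssim\varrho|\alpha_i|\qquad(i=0,1). \tag{A.3}$$
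Since $|\theta_>|^2\lesssim m^{-br}$, the upper bound follows.

**Random signs.** Multiply the columns $k>m$ of $A$ by independent random signs $s_k$. This preserves the law of $A$, the spectrum, and $|P\theta_\le|$. It replaces $M(\tau)$ by $|P(\theta_\le+(s_k\theta_k)_{k>m})|^2$. Given $A$, this variable has mean
$$\bar M=|P\theta_\le|^2+\sum_{k>m}\theta_k^2P_{kk}$$
and variance
$$4\sum_{k>m}\theta_k^2(P\theta_\le)_k^2+2\sum_{k\ne l;\ k,l>m}\theta_k^2\theta_l^2P_{kl}^2\le4\theta_m^2\bar M .$$
By (a), $\operatorname{tr}(I-P)\le C'm$ for an integer constant $C'$. Hence $\sum_{m<k\le(C'+2)m}P_{kk}\ge m$, and so $\bar M\gtrsim m\theta_m^2=m^{-br}$. Chebyshev's inequality gives
$$M(\tau)\gtrsim|P\theta_\le|^2+m^{-br}. \tag{A.4}$$
This proves (b) for $a<1/2$.

**The case $a\ge1/2$.** Let $\xi=\xi(\beta_\le)$, with its vector $q$. Let $f$ be the restriction of $\xi$ to indices $k>Jm$, where $J$ is a large integer constant and $2Jm\le D$. In this paragraph, implied constants do not depend on $J$. Chebyshev's inequality gives
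$$|\xi|\asymp\varrho|\beta_\le|,\qquad |f|^2\asymp J^{1-b}|\xi|^2 .$$

The component of $Xf$ along $q$ has squared length $|f|^4/|q|^2\lesssim(Jm)^{-b}|f|^2$. Given $A_\le$, the part of $A_>$ orthogonal to $q$ is independent of $\xi$. So the orthogonal component of $Xf$ has squared length distributed as $(f^\top\Lambda f)\chi^2_{N-1}/N$, which obeys the same bound. Therefore
$$|(I-P)f|^2\le\tau|Xf|^2\lesssim J^{-b}|f|^2 .$$
From $|f|^2=\langle\xi,f\rangle\le|P\xi||f|+|\xi||(I-P)f|$ we obtain
$$|P\xi|\ge\big(cJ^{(1-b)/2}-CJ^{-b/2}\big)|\xi| .$$

Fix $J$ large enough that the factor is positive. Next,
$$|\alpha_1|\le2\iota|\beta_\le|+\Big(\sum_{k\le m}(k/m)^{2b}k^{-2a}\Big)^{1/2}.$$
For $a\ge1/2$, the last term is $o(|\beta_\le|)$ as $m\to\infty$. With $\iota$ small and $m_0$ large, (A.2) and (A.3) give $|P\theta_\le|\gtrsim\varrho|\beta_\le|$. Now (A.4) completes (b).

**Approximation error.** The upper bound in (c) follows from (b). For the lower bound, take $m=\lfloor N/2\rfloor$ and let $P$ project onto $\ker X$. Then $\sum_{m<k\le2N}P_{kk}\ge N/2$, so the sign argument gives $\sigma^2\gtrsim|P\theta_\le|^2+N^{-br}$.

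With high probability, $\|A_\le\|\le2\sqrt N$, and columns $m+1,\dots,2N$ of $A$ form a matrix with smallest singular value at least $\sqrt N/10$. Hence
$$|P\theta_\le|^2=\min_w|\theta_\le-X^\top w|^2\ge(2N)^{-b}\min_w\Big(\Big|\beta_\le-\frac{A_\le^\top w}{\sqrt N}\Big|^2+\frac{|w|^2}{100}\Big)\gtrsim N^{-b}|\beta_\le|^2 .$$
This proves (c). ∎

If $N\ge d$, then $A^\top$ is almost surely onto, so $\sigma^2=0$.

We now fix $A$ as in Lemma A. Multiplying features and labels by $\mu_1^{-1/2}$ leaves the iterates unchanged and alters all bounds only by constants. We therefore assume $\mu_1=1$. In particular, $|He|^2\le L$ and $\operatorname{tr}H\lesssim1$.

## Appendix B. One Step of the Dynamics

At a state with error $e$ and loss $L$, define
$$y=\frac{He}{\eta},\qquad \delta=\frac{\sqrt{L/B}}{\eta},\qquad \gamma=(|y|^2+\delta^2)^{-1/2}.$$
We call $\gamma$ the nominal learning rate and put $\Gamma_t=\sum_{i<t}\gamma_i$. Note that $\gamma\ge\eta/\sqrt{2L}$, and that $L>0$ almost surely along the trajectory. A superscript $\perp$ denotes coordinates $k\ge2$.

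**Lemma B.** *Conditionally on the current state:*

- *(a) $\hat g=v/|v|$, where $v=y+\omega$ and $\mathbb E|\omega|^2\lesssim\delta^2$. With probability at least $1/2$, the event*
$$\mathcal A=\{|\omega|\le C\delta,\quad|v_1|\ge c(|y_1|+\delta),\quad|v^\perp|\ge c(|y^\perp|+\delta)\}$$
*occurs.*
- *(b) $\eta\,\mathbb E\hat g_k=h_k\gamma\mu_ke_k$, with $h_k\asymp1$ uniformly in $k$.*
- *(c) $\mathbb E\hat g_k^2\lesssim\gamma^2y_k^2+\mu_k$.*

*Proof.* Let $z\sim\mathcal N(0,1)$ be a sample's residual divided by $\sqrt L$, and let $u=He/\sqrt L$. By joint Gaussianity, $\mathbf x=uz+\zeta$, where $\zeta\sim\mathcal N(0,H-uu^\top)$ is independent of $z$. Summing over the batch shows that $g$ is a positive multiple of
$$V=\chi_Bu+\zeta .$$
Here $\chi_B$ is the norm of the $B$ standardized residuals, and $\zeta$ has the same law as before and is independent of $\chi_B$.

Write $V=\sqrt Bu+\Omega$. Since $|u|\le1$ and $\operatorname{tr}H\lesssim1$, every fixed moment of $|\Omega|$ is bounded uniformly in $B$. Set $v=\delta V$ and $\omega=\delta\Omega$.

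For $k=1,2$, either $u_k^2\ge\mu_k/2$ or $\operatorname{Var}\zeta_k\ge\mu_k/2$. The chi densities are uniformly bounded, so in both cases $V_k$ has a bounded density. Thus $|\Omega|\le C$ and $|V_1|,|V_2|\ge c$ hold together with probability at least $1/2$. The triangle inequality then gives (a).

Put $S^2=1+B|u|^2$, so that $\gamma=\eta\sqrt B/(S\sqrt L)$. Project $V$ onto a nine-dimensional subspace that lies in the span of the top ten eigenvectors and is orthogonal to $u$. The projection is a centered Gaussian with covariance at least $\mu_{10}I$. Hence $\mathbb E|V|^{-8}\lesssim1$.

When $\sqrt B|u|\ge1$, split on the event $|\Omega|>\sqrt B|u|/2$, which has probability $O(S^{-8})$, and apply Cauchy–Schwarz. In all cases,
$$\mathbb E|V|^{-4}\lesssim S^{-4}. \tag{B.1}$$
A second use of Cauchy–Schwarz gives $\mathbb E\hat g_k^2\lesssim(Bu_k^2+\mu_k)/S^2$, which implies (c). The bound (B.1) also holds for $V'=\chi_{B-1}u+\zeta$, with $\chi_0=0$.

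The law of $V$ is the law of $\mathbf x$ reweighted by $z_+^{B-1}$, where $z_+^0$ means $\mathbf 1\{z>0\}$. Gaussian integration by parts gives
$$(1+2s\mu_k)\,\mathbb E\big[V_ke^{-s|V|^2}\big]=u_k\,\mathbb E\chi_B\ \mathbb Ee^{-s|V'|^2}.$$
For $B=1$, this follows by smoothing the indicator. Using $|V|^{-1}=\pi^{-1/2}\int_0^\infty s^{-1/2}e^{-s|V|^2}ds$, we get the exact formula
$$\mathbb E\hat g_k=u_k\,\frac{\mathbb E\chi_B}{\sqrt\pi}\int_0^\infty\frac{\mathbb Ee^{-s|V'|^2}}{\sqrt s\,(1+2s\mu_k)}\,ds .$$
The integral is at most $\sqrt\pi\,\mathbb E|V'|^{-1}\lesssim1/S$. It is also $\gtrsim1/S$: restrict to $s\le S^{-2}$ and use Jensen's inequality with $\mathbb E|V'|^2\lesssim S^2$. Since $\mathbb E\chi_B\asymp\sqrt B$, part (b) follows. ∎

## Appendix C. Upper Bounds

**Lemma C.1 (no rebound).** *From any initial state and for all $t$, we have $\mathbb EL_t^2\lesssim(L_0+\eta^2)^2$.*

*Proof.* Let $K$ be a large constant. For a mode $k$, put
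$$Y_t=\exp\frac{|e_{t,k}|-|e_{0,k}|}{K\eta},\qquad q=\gamma|y_k|\in\Big[\frac{\mu_k|e_k|}{\sqrt{2L}},\,1\Big].$$
If $|e_k|\ge\eta$, the coordinate cannot cross zero in one step. Lemma B and the inequality $e^{-x}\le1-x+x^2$ on $[-1,1]$ then give
$$\mathbb E[Y_{t+1}/Y_t\mid e_t]\le1-\frac{cq}K+\frac{C(q^2+\mu_k)}{K^2}\le1-\frac{cq}{2K}+\frac{C\mu_k}{K^2}.$$
This is at most $1-\mu_k/K^2$ if also $|e_k|\ge C'\sqrt L/K$, where $C'$ does not depend on $K$.

In the remaining case, $|e_k|\le\eta+C'\sqrt L/K$. Then $Y_{t+1}\le\exp(2+\alpha\sqrt{L_t}/\eta)$, with $\alpha=C'/K^2$.

Fix a horizon $n$ and let $Q=\max_{t\le n}\mathbb E\exp(\alpha\sqrt{L_t}/\eta)$. This is finite because the steps are bounded. The two cases give
$$\mathbb EY_{t+1}\le(1-\mu_k/K^2)\,\mathbb EY_t+8Q .$$
Hence $Z_k=(\log(\mu_kY_t))_+$ satisfies $\mathbb E\exp Z_k\le10K^2Q$ for $t\le n$.

By definition, $|e_{t,k}|\le|e_{0,k}|+K\eta(\log(1/\mu_k)+Z_k)$. Lemma A(a) gives $\sum_k\mu_k\log^2\mu_k\lesssim1$. Therefore
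$$\sqrt{L_t}\le\sqrt{L_0}+CK\eta+K\eta\sqrt{\operatorname{tr}H}\,Z,\qquad Z^2=\sum_k\frac{\mu_k}{\operatorname{tr}H}Z_k^2 .$$
The function $x\mapsto\cosh\sqrt x$ is convex, so $\mathbb E\exp Z\le20K^2Q$.

Choose $K$ so that $\alpha K\sqrt{\operatorname{tr}H}\le1/2$. Then $Q\lesssim\exp(\alpha\sqrt{L_0}/\eta)\,Q^{1/2}$, and so $Q\lesssim\exp(2\alpha\sqrt{L_0}/\eta)$, uniformly in $n$. Thus
$$\mathbb P\big(\sqrt{L_t}>2\sqrt{L_0}+x\eta\big)\lesssim\exp(-\alpha x),$$
which implies the claim. ∎

The strong Markov property now gives **Theorem 1(2)**.

By Lemma B, $|e|^2$ has drift at most $-c\gamma(L-\sigma^2)+\eta^2$. This is at most $-\eta^2$ whenever $L\ge C(\sigma^2+\eta^2)$, so that level is reached almost surely. Part 2 and the second-moment bound in Lemma C.1 then give the **upper bound in Theorem 1(3)**.

**Lemma C.2 (slow modes).** *Let $I$ be a set of modes with $\mu_k\le1/\tau$. Put $L^I_t=\sum_{k\in I}\mu_ke_{t,k}^2$, and let $h\ge L^I_0$. Outside an event of probability $O(\eta^2n/(\tau h))$, for all $t\le n$,*
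$$L^I_0-\frac h4-\frac{Ch\Gamma_t}\tau\le L^I_t\le L^I_0+\frac h4 .$$

*Proof.* We may assume $\eta^2n/\tau\le h/8$. The increment of $L^I$ is
$$-2\eta\sum_I\mu_ke_k\hat g_k+\eta^2\sum_I\mu_k\hat g_k^2 .$$
The second term lies in $[0,\eta^2/\tau]$. The first has conditional mean in $[-C\gamma L^I/\tau,0]$ and absolute value at most $2\eta\sqrt{L^I/\tau}$.

Stop when $L^I$ first exceeds $2h$. The stopped martingale part has variance at most $8\eta^2hn/\tau$ at time $n$. By Kolmogorov's inequality, it stays within $h/8$ of zero outside the stated event. Both bounds then hold up to and including the stopping time, and the upper one shows that stopping does not occur by time $n$. ∎

Define
$$\Theta(\varepsilon,\tau)=\tau+\frac{\sqrt{\tau\varepsilon}}\eta+\frac\tau\eta\sqrt{\frac\varepsilon B}.$$
For $\tau\ge1$ and $\varepsilon\ge\eta^2$, we have $\Theta(\varepsilon,\tau)\le3\tau\sqrt\varepsilon/\eta$.

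**Lemma C.3 (descent).** *Let $C_*\eta^2\le\varepsilon<L_0$, with $C_*$ a large constant. For each level $\varepsilon_j=2^j\varepsilon<L_0$, $j\ge0$, let $\tau_j\ge1$ satisfy $M(\tau_j)\le\varepsilon_j/4$. There is a stopping time $\vartheta\le T_\varepsilon$ such that*
$$\mathbb E\vartheta\lesssim\sum_j\Theta(\varepsilon_j,\tau_j),\qquad \mathbb E\Gamma_\vartheta\lesssim\sum_j\tau_j,\qquad \mathbb P(\vartheta\le n,\ \vartheta<T_\varepsilon)\lesssim\sum_j\frac{\eta^2n}{\tau_j\varepsilon_j}.$$

*Proof.* Let $\vartheta$ be the first time that $L_t\le\varepsilon$, or that $\sigma^2+\sum_{\mu_k\le1/\tau_j}\mu_ke_{t,k}^2>\varepsilon_j/2$ for some $j$. The probability bound follows from Lemma C.2 with $h=\varepsilon_j/4$.

Call the times $T_{2\varepsilon_j}\le t<\min(T_{\varepsilon_j},\vartheta)$ stage $j$. During this stage, $L>\varepsilon_j$, and the modes with $\mu_k>1/\tau_j$ carry at least half of the loss. The quantity $U=\sum_{\mu_k>1/\tau_j}e_k^2$ starts the stage at most $2\tau_j\varepsilon_j$.

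By Lemma B, the drift of $U$ is at most $-c\gamma L+\eta^2$. Since $\gamma L\ge\eta\sqrt{L/2}$ and $C_*$ is large, this is at most $-c\gamma L/2$. Optional stopping bounds the expected sum of $\gamma$ over the stage by $O(\tau_j)$.

The drift of $L$ is at most $-c\gamma|He|^2+\eta^2$. Put $\kappa=1/\tau_j+1/B+C_*\eta^2/\varepsilon_j$. Since $\gamma\ge\eta(|He|^2+\kappa L)^{-1/2}$, the drift of $L+\kappa U$ is at most
$$-c'\gamma(|He|^2+\kappa L)+\eta^2\le-c'\eta\sqrt{\kappa\varepsilon_j}+\eta^2\le-\tfrac{c'}2\eta\sqrt{\kappa\varepsilon_j}.$$
This potential starts at most $4\kappa\tau_j\varepsilon_j$. The expected length of the stage is therefore $O(\tau_j\sqrt{\kappa\varepsilon_j}/\eta)=O(\Theta(\varepsilon_j,\tau_j))$. Sum over $j$. ∎

We record two consequences of (A.1) and Lemma A. First, there is a constant $C_1$ such that
$$C_1\tau_\varepsilon\ge1\quad\text{and}\quad M(C_1\tau_\varepsilon)\le\varepsilon/4\qquad\text{whenever }C\varphi(D^b)\le\varepsilon\le L_0. \tag{C.1}$$
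Second, for fixed $K\ge2$ and $c'>0$, and all sufficiently small $\varepsilon$,
$$\mathcal T(\varepsilon)\asymp\sum_{j\ge0:\ K^j\varepsilon\le c'}\Theta(K^j\varepsilon,\tau_{K^j\varepsilon}), \tag{C.2}$$
with constants that also depend on $K$ and $c'$. This follows by splitting the integral (1) at the points $\tau_{K^j\varepsilon}$.

**Upper bound in Theorem 1(1).** For a horizon $n$ and a constant $K$, apply Lemma C.3 with
$$\tau_j=\max\big\{C_1\tau_{\varepsilon_j},\ K\eta^2n\,\varepsilon^{-1/4}\varepsilon_j^{-3/4}\big\}.$$
By (C.2) and $\Theta\le3\tau_j\sqrt{\varepsilon_j}/\eta$, we have $\mathbb E\vartheta\lesssim\mathcal T(\varepsilon)+K\eta n/\sqrt\varepsilon$. Also, $\mathbb P(\vartheta\le n,\ \vartheta<T_\varepsilon)\lesssim K^{-1}\sum_j2^{-j/4}$. Hence
$$\mathbb P(T_\varepsilon>n)\lesssim\frac{\mathcal T(\varepsilon)}n+\frac{K\eta}{\sqrt\varepsilon}+\frac1K .$$
Choose $K$ large. Then take $n=C\mathcal T(\varepsilon)$ and $\varepsilon\ge C\eta^2$, with $C$ large. ∎

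## Appendix D. The Stability Ceiling

In the scaled variables, one step is $y'=y-H\hat g$. Define the energy
$$W=L/\eta^2-|y| .$$
It satisfies $W\ge|y|^2-|y|\ge-\frac14$.

**Lemma D.1 (energy).** *Conditionally on the current state,*
$$\mathbb E[W'-W]\le C\delta^2-c\gamma^2\big(\delta^2+\min(y_1^2,|y^\perp|^2)\big)\mathbf 1\{\gamma\ge1\}.$$

*Proof.* Expanding the loss gives
$$W'-W=\big(|y|-\langle y,\hat g\rangle\big)-\big(|y'|+\langle y',\hat g\rangle\big).$$
For $y\ne0$, the first bracket equals $\frac12|y|\,\big|\hat g-y/|y|\big|^2$. It is therefore at most $\min(2|y|,2|\omega|^2/|y|)$, and its mean is $O(\gamma\delta^2)$. The second bracket is nonnegative. This settles the case $\gamma<1$.

If $\gamma\ge1$, then $|y'|\le2$. Let $\Pi$ be the projection orthogonal to $\hat g$. Since $\Pi y'=-\Pi H\hat g-\Pi\omega$,
$$|y'|+\langle y',\hat g\rangle\ge\tfrac14|\Pi y'|^2\ge\tfrac18|\Pi H\hat g|^2-\tfrac14|\omega|^2 .$$
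The spectral gap $\mu_1-\mu_2\ge\frac12$ gives
$$|\Pi H\hat g|=\min_{x\in\mathbb R}|(H-x)\hat g|\ge\tfrac14\min(|\hat g_1|,|\hat g^\perp|).$$
On $\mathcal A$ we have $|v|\lesssim1/\gamma$, so the right side is $\gtrsim\gamma(\delta+\min(|y_1|,|y^\perp|))$. Take expectations, and absorb $C\gamma\delta^2$ using $C\gamma\delta^2\le\frac c2\gamma^2\delta^2+C'\delta^2$. ∎

**Lower bound in Theorem 1(3).** If $L\le\eta^2/2$, then $\gamma\ge1$ and $\gamma^2\delta^2\ge1/(1+B)$. Consequently, at every state,
$$\mathbb E[W'-W]\le(CL/\eta^2-c)/B .$$
Suppose that $\mathbb EL_t$ has average at most $\iota\eta^2$ over a window of length $n$, with $\iota\le1/2$. Some time in the first half of the window has $\mathbb EL_t\le\eta^2$, and hence $\mathbb EW_t\le1$. Summing from that time to the end of the window gives
$$-\tfrac54\le(C\iota-c/2)\,n/B .$$
This is false when $\iota$ is small and $n/B$ is large. Combining with $L_t\ge\sigma^2$ completes the proof. ∎

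**Lemma D.2 (ceiling).** *Let $\varepsilon\ge\eta^2$ and $s>0$, and start from any state with $L_0\le K\varepsilon$. Call step $t$ active if $L_t\ge\varepsilon$ and $|y_t^\perp|\ge s$. Then, with a constant that also depends on $K$,*
$$\mathbb E\sum_{t<n,\ t\text{ active}}\gamma_t\lesssim n+\frac{\sqrt{n\varepsilon}}{\eta s}+\frac{\log2B}{s}.$$

*Proof.* Put $\delta_*=\sqrt{\varepsilon/B}/\eta$. Lemma C.1 gives $\mathbb E\delta_t^2\lesssim\delta_*^2$, and active steps have $\delta_t\ge\delta_*$.

Steps with $\gamma_t<16$ contribute at most $16n$. Fix a small constant $\kappa$. Call an active step with $\gamma_t\ge16$ *quiet* if $|y_{t,1}|+\delta_t\le\kappa s$, and *excited* otherwise.

**Excited steps.** At such a step, $\delta_t^2+\min(y_{t,1}^2,|y_t^\perp|^2)\gtrsim s^2+\delta_*^2$. Summing Lemma D.1 over $t<n$ gives
$$(s^2+\delta_*^2)\,\mathbb E\sum_{\text{excited}}\gamma_t^2\lesssim\varepsilon/\eta^2+n\delta_*^2 .$$
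By Cauchy–Schwarz, these steps contribute $O(n+\sqrt{n\varepsilon}/(\eta s))$.

**Quiet steps.** We may assume $\delta_*\le s\le1$, since otherwise there are none. Write
$$\rho_t=|v_t|,\qquad x_t=|v_{t,1}|,\qquad z_t=|v_t^\perp|,\qquad c_0=\Delta/9 .$$
Call a quiet step *marked* if $\mathcal A_t$ occurs. Quietness is determined by the current state, so Lemma B(a) gives
$$\mathbb E\sum_{\text{quiet}}\gamma_t\le2\,\mathbb E\sum_{\text{marked}}\gamma_t .$$
A quiet step has $s\le|y_t|\le1/\gamma_t$. For small $\kappa$, a marked step therefore satisfies
$$\rho_t\le2/\gamma_t\le\tfrac18,\qquad c\,\delta_*\le x_t\le c_0\rho_t,\qquad s\gamma_t\le1. \tag{D.1}$$

The vectors $v_t$ follow full-batch normalized descent with additive errors:
$$v_{t+1}=(I-H/\rho_t)v_t+\xi_t,\qquad \xi_t=\omega_{t+1}-\omega_t .$$
Bounding the diagonal entries of $I-H/\rho_t$, and using $z_t\le\rho_t$, we obtain
$$\Big|x_{t+1}-x_t\frac{|1-\rho_t|}{\rho_t}\Big|\le|\xi_t|, \tag{D.2}$$
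$$\rho_{t+1}\le\max(\rho_t,1-\rho_t)+|\xi_t|,\qquad z_{t+1}\le\max(z_t,\mu_2)+|\xi_t|. \tag{D.3}$$

Let $E_t=|\xi_t|+|\xi_{t+1}|$, so that $\mathbb EE_t\lesssim\delta_*$. Divide $\{0,\dots,n-1\}$ into blocks on which $\lfloor\Delta^{-1}\sum_{i<t}E_i\rfloor$ is constant. There are at most $1+\Delta^{-1}\sum_{t<n}E_t$ blocks.

Consider a block containing a marked step. Let $t_0$ be its first marked step and $t_1$ its last step. Then $\sum_{t_0\le t<t_1}E_t<\Delta$. By (D.1) and (D.3), for $t_0\le t\le t_1$,
$$\rho_t\le1+\Delta,\qquad z_t\le\tfrac12-\Delta .$$

*The top coordinate is almost monotone.* Put $m_t=\min(x_t,x_{t+1},c_0)$. We claim that, for $t_0\le t<t_1$,
$$m_{t+1}\ge m_t-3E_t. \tag{D.4}$$
It suffices to show $x_{t+2}\ge m_t-3E_t$. There are three cases.

1. If $\rho_{t+1}\le\frac12$, then (D.2) gives $x_{t+2}\ge x_{t+1}-E_t$.
2. If $\frac12<\rho_{t+1}\le0.9$, then $x_{t+1}\ge\rho_{t+1}-z_{t+1}\ge\Delta$. Hence $x_{t+2}\ge\Delta/9-E_t=c_0-E_t$.
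3. If $\rho_{t+1}>0.9$, then $x_{t+1}\ge\sqrt{0.81-0.25}>0.74$. Also $x_{t+1}\le|1-\rho_t|+\Delta$ and $\rho_t\le1.04$, which forces $\rho_t\le0.3$. Then $\rho_{t+1}\le1-\rho_t+|\xi_t|$, so
$$\frac1{\rho_{t+1}}-1\ge\frac{\rho_t}{1-\rho_t}-2.1|\xi_t| .$$
Apply (D.2) twice, using $x_{t+1}\le1.04$. This gives $x_{t+2}\ge x_t-3E_t$.

*Marked steps make it grow.* At a marked step $t<t_1$, we have $x_{t+1}\le c_0+\Delta$. Together with $z_{t+1}\le\frac12-\Delta$, this gives $\rho_{t+1}\le\frac12$. By (D.1) and (D.2),
$$m_{t+1}\ge\frac{7x_t}{8\rho_t}-E_t\ge x_t\Big(1+\frac{3\gamma_t}8\Big)-E_t. \tag{D.5}$$

Define
$$\Psi(m)=s^{-1}\log(1+sm/\delta_*).$$
This function is increasing and $1/\delta_*$-Lipschitz on $[0,\infty)$. At a marked step, (D.1) gives
$$\Psi\big(x_t(1+\tfrac38\gamma_t)\big)-\Psi(x_t)=\frac1s\log\Big(1+\frac{3s\gamma_t}8\cdot\frac{x_t}{\delta_*+sx_t}\Big)\gtrsim\gamma_t .$$
Since $m_t\le x_t$, (D.4) and (D.5) imply, for $t_0\le t<t_1$,
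$$\Psi(m_{t+1})-\Psi(m_t)\ge c\gamma_t\mathbf 1\{t\text{ marked}\}-3E_t/\delta_* .$$

Sum this over the block. If $t_1$ is marked, it adds at most $1/s\lesssim\Psi(1)$. So the marked steps of the block contribute $O(\Psi(1)+\delta_*^{-1}\sum_{t\in\text{block}}E_t)$.

Finally, $\Psi(1)\le1/\delta_*$. Also $\Psi(1)\le s^{-1}\log2B$, because $s\le1$ and $\delta_*\ge B^{-1/2}$. Use the second bound for one block and the first for all the others:
$$\sum_{\text{marked}}\gamma_t\lesssim\frac{\log2B}s+\frac1{\delta_*}\sum_{t<n}E_t .$$
The last term has expectation $O(n)$. ∎

## Appendix E. The Lower Bound on the Number of Steps

Assume $\log B\le\eta^{-1/2}$. Put
$$\Theta^\circ(\varepsilon)=\Theta(\varepsilon,\tau_\varepsilon)-\tau_\varepsilon,\qquad \tilde\Theta(\varepsilon)=\Theta^\circ(\varepsilon)+\tau_\varepsilon\mathbf 1\{\tau_\varepsilon\ge1/\eta\}.$$

**Lemma E (one level).** *There are constants $K\ge2$ and $c',C>0$ with the following property. If $C(\eta^2+\varphi(D^b))\le\varepsilon\le c'$ and $\eta^2n\le c'\varepsilon\tau_\varepsilon$, then*
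$$\mathbb P\big(T_\varepsilon\le n,\ \ T_\varepsilon-T_{K\varepsilon}\le c'\tilde\Theta(\varepsilon)\big)\le p/4 .$$

*Proof.* Write $\tau=\tau_\varepsilon$. We choose $K$ large, then $c'$ small, then $C$ large.

**A band of modes survives.** By Lemma A(b) and (A.1), there is a constant $c_1$ with $M(c_1\tau)\ge5\varepsilon$. By (C.1), the band
$$I=\{k:\ 1/(C_1\tau)<\mu_k\le1/(c_1\tau)\}$$
has initial loss $h\ge4\varepsilon$. It excludes the top mode when $c'$ is small.

Apply Lemma C.2 to $I$. There is a constant $c_2$ such that, outside an event of probability $O(c')$, we have $L^I_t\ge2\varepsilon$ whenever $t\le n$ and $\Gamma_t\le c_2\tau$. At all these times,
$$L_t>\varepsilon,\qquad |y_t^\perp|^2\ge s^2:=\frac{2\varepsilon}{C_1\tau\eta^2}. \tag{E.1}$$
In particular, $T_\varepsilon\le n$ implies $\Gamma_{T_\varepsilon}>c_2\tau$.

**The previous level is reached early.** Apply Lemma C.3 with target $K\varepsilon$ and
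$$\tau_j=C_1\tau\,(K2^j)^{-1/r_+}.$$
These choices are admissible by (A.1) and (C.1). We obtain $\mathbb E\Gamma_\vartheta\lesssim K^{-1/r_+}\tau$. Since $r_+\ge2$, we also obtain $\mathbb P(\vartheta\le n,\ \vartheta<T_{K\varepsilon})\lesssim c'$. Hence, outside an event of probability $O(K^{-1/r_+}+c')$, the inequality $T_\varepsilon\le n$ implies $\Gamma_{T_{K\varepsilon}}\le c_2\tau/2$.

**The remaining progress takes time.** Let $\Sigma$ be the sum of $\gamma_t$ over the steps satisfying (E.1) among the $n'=\lfloor c'\tilde\Theta(\varepsilon)\rfloor$ steps starting at $T_{K\varepsilon}$. Outside the two exceptional events above, the event in the lemma forces $\Sigma\ge c_2\tau/2$. We distinguish two cases.

Suppose first that $\tilde\Theta\le2\Theta^\circ$. Every step satisfying (E.1) has
$$\gamma_t\le\Big(s^2+\frac{\varepsilon}{B\eta^2}\Big)^{-1/2}\asymp\frac\tau{\Theta^\circ}.$$
So $\Sigma\lesssim c'\tau$, which is less than $c_2\tau/2$ for small $c'$.

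Otherwise, $\tau\ge1/\eta$ and $n'\le2c'\tau$. In this case $\log2B\le2\sqrt\tau$. The strong Markov property and Lemma D.2 give
$$\mathbb E\Sigma\le C_K\big(\sqrt{c'}+\eta/\sqrt\varepsilon\big)\,\tau .$$
Markov's inequality completes the proof. ∎

**Lower bound in Theorem 1(1).** Let $\varepsilon_i=K^i\varepsilon$ range over the levels at most $c'$, and set
$$n=\sum_i\tilde\Theta(\varepsilon_i).$$
The terms $\tau_{\varepsilon_i}<1/\eta$ omitted from $\tilde\Theta$ have sum $O(1/\eta)$, while the top level has $\Theta^\circ\gtrsim1/\eta$. Therefore $n\asymp\mathcal T(\varepsilon)$ by (C.2).

A level that violates $\eta^2n\le c'\varepsilon_i\tau_{\varepsilon_i}$ satisfies
$$\tilde\Theta(\varepsilon_i)\le\frac{3\tau_{\varepsilon_i}\sqrt{\varepsilon_i}}\eta\le\frac{3\eta n}{c'\sqrt{\varepsilon_i}} .$$
For $\varepsilon\ge C\eta^2$, such levels have total weight at most $n/2$.

Lemma E applies to all the other levels. By Markov's inequality, with probability at least $1-p$, those whose exceptional event occurs have total weight at most $n/4$. On this event, either $T_\varepsilon>n$, or
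$$T_\varepsilon\ge\sum_i\big(T_{\varepsilon_i}-T_{K\varepsilon_i}\big)\ge c'n/4 .$$
In both cases $T_\varepsilon\gtrsim\mathcal T(\varepsilon)$, which completes the proof of Theorem 1. ∎

For arbitrary $B$, the same argument with $\Theta^\circ$ in place of $\tilde\Theta$ never uses Lemma D.2. It proves the lower bound with the first term of (1) removed, as stated after Theorem 1.
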